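# Suboptimality of output-feedback model predictive control under small Gaussian noise: four orders per conditional cumulant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model predictive control (MPC) is usually fed with a state estimate. Its proper benchmark is then the optimal dual controller, which may use the whole measurement history and may probe the system. We determine the gap to this benchmark for Gaussian process and measurement noise of small level $\sigma$. The setting is smooth and unconstrained, with bounded costs and nondegenerate measurement noise. The nominal problem is strictly dissipative, and its linearization satisfies standard stabilizability and detectability conditions. We prove that shrinking-horizon nominal MPC with an extended Kalman filter (EKF) loses $\mathcal O(\sigma^4)$ per time step. For every $j$, a feedback on estimates of the first $j$ conditional cumulants, supplied by a finite-dimensional filter, loses $\mathcal O(\sigma^{4j})$ per step. For $j=2$ this is a covariance-aware dual MPC. The bounds are uniform over horizons up to $\exp(c/\sigma^2)$ and come with exact leading coefficients. Examples show that all these orders are attained, that dual MPC can be worse than nominal MPC when both use the EKF, and that the fourth-order law can fail for non-Gaussian noise.

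**Index Terms.** Dual control, nonlinear filtering, predictive control, stochastic optimal control.

## I. Introduction

Nominal model predictive control (MPC) plans as if there were no uncertainty and relies on replanning to deal with it. Messerer, Baumgärtner, Lucia and Diehl [1] quantified what this costs. For a smooth, regular, unconstrained problem with a fixed horizon and an exactly measured state, the expected cost exceeds the stochastic optimum by $\mathcal O(\sigma^4)$, where $\sigma$ is the noise level. Related state-feedback results appear in [2], [3].

In applications the state is usually estimated, often by an extended Kalman filter (EKF). The benchmark is then the best policy on measurement histories. In the linear quadratic Gaussian (LQG) case, combining the Kalman filter with the nominal control law is optimal. In a nonlinear system the controls also affect the quality of future estimates, so regulation has to be weighed against probing [4], [5]. The dynamic programming (DP) recursion of this dual control problem acts on probability distributions, and the argument of [1] does not carry over. In fact, for the noise distributions allowed in [1], the fourth-order law can fail under output feedback (Section IV).

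Many approximate dual controllers plan with a mean and a covariance [6]–[8]. Much less is known about how far they, or nominal MPC, are from the optimum. In [9] the expected first-order cost perturbation under small noise is shown to vanish. The general bounds for certainty-equivalent control in [10] are of first order in the estimation error for Lipschitz problems. For a scalar system with bilinear observations, [11] exhibits a gap that grows linearly with the horizon. For estimation alone, the small-noise efficiency of the EKF is studied in [12]. Finite-dimensional recursions for small-noise expansions of continuous-time filters, including recursions for cumulants, are given in [13], [14].

### A. Contribution and outline

We derive the following losses per time step, relative to the infimum over all measurable output-feedback policies.

| Feedback law | Estimator | Loss per step |
|---|---|---|
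| nominal MPC | EKF or cumulant filter | $\mathcal O(\sigma^4)$ |
| dual MPC (mean and covariance) | EKF | $\mathcal O(\sigma^4)$ |
| dual MPC (mean and covariance) | cumulant filter | $\mathcal O(\sigma^8)$ |
| polynomial in the first $j$ cumulants | cumulant filter | $\mathcal O(\sigma^{4j})$ |

In each case we identify the leading coefficient. For fixed $j$ and state dimension $n_x$, the cumulant filter has $\mathcal O(n_x^{2j+1})$ states, whatever the horizon.

The results need Assumptions 1 to 4: a smooth unconstrained problem with bounded costs, Gaussian noise that is nondegenerate in the measurements, strict dissipativity, and LQG-type conditions on the linearization along the nominal optimum. They hold for small $\sigma$, uniformly over horizons $N\le\exp(c/\sigma^2)$. We assume neither existence nor regularity of an optimal stochastic policy. We are not aware of an earlier fourth-order bound for nonlinear output feedback, even at a fixed horizon.

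The proof borrows the power series method of Al'brekht [15], the order-by-order propagation known as pruning [16], the supporting linear functionals of belief-space value functions [17], and rotated costs [18]. Its two main new steps are Lemma 4, which shows how the cumulants enter the policy, and Lemma 7, which turns the formal expansion into a lower bound for every policy and horizon.

Section II states the problem and the controllers. Section III contains the analysis, Section IV gives examples, and Section V concludes.

### B. Notation and preliminaries

We write $\varepsilon=\sigma^2$, $\tau=\log(1/\sigma)$, $|z|_H^2=z^\top Hz$, and $\bullet$ for tensor contraction. Implied constants, and the generic small constant $c>0$, depend only on the dimensions, the bounds in Assumptions 1 to 4, and the order of the expansion. In particular they do not depend on the time $k$ or the horizon $N$.

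The symbol $\tilde{\mathcal O}(\sigma^q)$ means $\mathcal O(\sigma^q\tau^p)$ for some constant $p$, and $\mathcal O(\sigma^\infty)$ means $\mathcal O(\sigma^q)$ for every $q$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $\mathcal O(\sigma^\infty)$. For instance, a standard normal vector has norm at most $\tau$ w.o.p.

A matrix sequence is *uniformly exponentially stable* (UES) if every product of $n$ consecutive members is $\mathcal O(e^{-cn})$. Tensor powers of UES sequences are UES. So are bounded block triangular sequences with UES diagonal blocks.

## II. Output-feedback stochastic optimal control and suboptimality

### A. The stochastic optimal control problem

For $k=0,\dots,N-1$ and known $x_0$, let

$$x_{k+1}=f_k(x_k,u_k,\sigma w_k),\qquad y_{k+1}=h_k(x_{k+1})+\sigma D_k(x_{k+1})v_k. \tag{1}$$

A policy $\mu$ chooses $u_k$ as a measurable function of $Y_k=(y_1,\dots,y_k)$. Its cost, the optimal cost and its suboptimality are

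$$V^\mu_\sigma=\mathbb E\sum_{k=0}^{N-1}L_k(x_k,u_k),\qquad V^\star_\sigma=\inf_\mu V^\mu_\sigma,\qquad \Delta V^\mu_\sigma=V^\mu_\sigma-V^\star_\sigma. \tag{2}$$

All variables and costs are measured as deviations from the optimal trajectory for $\sigma=0$. Thus $x_0=0$, and $f_k,h_k,L_k$ vanish at the origin. We denote the Jacobians of $f_k$ at the origin by $A_k,B_k,\Gamma_k$, and that of $h_k$ by $C_k$.

**Remark 1.** An uncertain initial state can be generated by an extra first stage, and a terminal cost can be charged in an extra last stage, with a penalty on the unused controls. Unknown parameters can be appended to the state, since $\Gamma_k$ need not have full rank.

### B. Certainty-equivalent control and nominal MPC

Let $V_k^0$ be the optimal cost-to-go for $\sigma=0$, with $V_N^0=0$, and put

$$Q_k^0(x,u,w)=L_k(x,u)+V^0_{k+1}(f_k(x,u,w)).$$

As in [1], nominal MPC uses a shrinking horizon and global minimization, so its law is $\pi^{\rm cec}_k(x)=\arg\min_uQ^0_k(x,u,0)$.

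The EKF carries an estimate $m$ and a covariance $\sigma^2P$. Given $u$, it computes

$$\begin{aligned}m^+&=f_k(m,u,0),& P^-&=APA^\top+\Gamma\Gamma^\top,\\ G&=P^-C^\top(CP^-C^\top+R)^{-1},& P^+&=(I-GC)P^-.\end{aligned} \tag{3}$$

Here the Jacobians $A,\Gamma$ are evaluated at $(m,u,0)$, while $C$ and $R=D_kD_k^\top$ are evaluated at $m^+$. The new pair is $(m^++G(y-h_k(m^+)),P^+)$. We write $(\hat x_k,\hat P_k)$ for the iterates started at $(0,0)$.

### C. Dual MPC

A correction for uncertainty is defined by $U_N=0$ and

$$\begin{aligned}\Theta_k(m,P,u)&=\tfrac12\operatorname{tr}(P\nabla_x^2Q_k^0)+\tfrac12\operatorname{tr}\nabla_w^2Q^0_k+U_{k+1}(m^+,P^+),\\ U_k(m,P)&=\Theta_k(m,P,\pi_k^{\rm cec}(m))-\tfrac12\operatorname{tr}(P\nabla^2V_k^0(m)),\end{aligned} \tag{4}$$

with $Q_k^0$ differentiated at $(m,u,0)$. This is a version of the wide-sense dual cost of Tse, Bar-Shalom and Meier [6]. It is evaluated along a nominal trajectory, and it rewards probing through the dependence of $P^+$ on $u$. By *dual MPC* we mean the law

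$$\pi_k^{\rm dual}(m,P)=\pi_k^{\rm cec}(m)-\sigma^2(\nabla_u^2Q_k^0)^{-1}\nabla_u\Theta_k\Big|_{u=\pi_k^{\rm cec}(m)}. \tag{5}$$

Lemma 5 shows that both MPC laws are well defined near the nominal trajectory. Elsewhere they may be extended in any measurable way.

## III. Analysis of suboptimality

The following assumptions hold throughout this section.

**Assumption 1 (Smoothness).** The functions $f_k,h_k,D_k,L_k$ are smooth, and their derivatives of each positive order are bounded uniformly in $k$. The functions $L_k$, $D_k$ and $D_k^{-1}$ are also uniformly bounded.

**Assumption 2 (Noise distribution).** All $w_k$ and $v_k$ are independent and standard normal.

**Assumption 3 (Strict dissipativity).** There are $c_0>0$ and smooth functions $\lambda_k$, uniformly bounded together with their derivatives of each order, such that $\lambda_k(0)=0$, $\lambda_N\equiv0$ and

$$\tilde L_k(x,u):=L_k(x,u)+\lambda_{k+1}(f_k(x,u,0))-\lambda_k(x)\ge c_0\min(1,|x|^2+|u|^2).$$

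**Assumption 4 (Stabilizability and detectability).** There are bounded gains for which $A_k+B_kF^u_k$, $A_k+\Gamma_kF^w_k$ and $(I-F^y_kC_k)A_k$ are UES.

**Remark 2 (Fixed horizon).** If the constants may depend on $N$, Assumption 4 is void, so constant unknown parameters are covered. Assumption 3 then holds whenever the total nominal cost is at least $c\min(1,\sum_k|u_k|^2)$, that is, whenever the nominal minimizer is nondegenerate and well separated.

To see this, subtract from each $L_k$ a small multiple of $s/(1+s)$, where $s=|x|^2+|u|^2$. The growth condition survives and passes to the tail problems. Their value functions are bounded and Lipschitz, and they are smooth near zero by the implicit function theorem. By the Bellman inequality they satisfy the required estimate. Mollifying them outside a neighborhood of zero preserves it with a smaller $c_0$.

We first solve the filtering and DP recursions as formal power series. We then compare the result with the true problem.

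### A. The filter in terms of cumulants

We describe the law of $x$ by $\kappa=(\kappa_1,\kappa_2,\dots)$, where $\varepsilon^{i-1}\kappa_i$ is the $i$-th cumulant tensor. We write $m=\kappa_1$ and $P=\kappa_2\succeq0$. In formal calculations, functions are identified with their Taylor series. The variables $x,u,y,m,\sigma w,\sigma v$ have *weight* one and $\varepsilon$ has weight two. The part of a series $g$ with weight $q$ is denoted by $g^{[q]}$. Expectations are given by

$$\mathbb E_\kappa g=\exp\Big(\sum_{i\ge1}\frac{\varepsilon^{i-1}}{i!}\kappa_i\bullet\partial_x^i\Big)g\,\Big|_{x=0}. \tag{6}$$

The operator $\mathbb E_\kappa$ also averages over the independent variables $\sigma w,\sigma v$ when they occur. Under it, $x^+$ and $y$ stand for the successor state and measurement in (1).

The Leonov–Shiryaev formula [19] expresses the joint cumulant of $n$ monomials as a sum over the partitions of their factors that connect all $n$ monomials. Each partition contributes the product of the cumulants of its blocks. Let $[g_1,\dots,g_n]_\kappa$ be $\varepsilon^{1-n}$ times the joint cumulant. A partition with blocks $b$ contributes

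$$\varepsilon^{\sum_b(|b|-1)-(n-1)}\prod_b\kappa_b \tag{7}$$

to this bracket, where $\kappa_b$ is the normalized cumulant of the factors in $b$. Connectedness makes the exponent nonnegative, and we call the partition *minimal* if the exponent is zero. The weight of (7) tends to infinity with the number of factors, so the bracket extends to series.

The likelihood of $y$ is proportional to $e^{-\phi_k/\varepsilon}$, where

$$\phi_k(x,y)=\tfrac12|D_k(x)^{-1}(y-h_k(x))|^2+\varepsilon\log|\det D_k(x)/\det D_k(0)|.$$

To give meaning to Bayes' rule, hold $(m,u,y)/\sigma$ and $\kappa_2,\kappa_3,\dots$ fixed and expand in $\sigma$. By (6), the law of $x/\sigma$ is a series whose leading term is a possibly degenerate Gaussian measure. Its other coefficients are finite combinations of derivatives of that measure.

Series of this kind are determined by their moments. Their form is preserved by the map $(x/\sigma,w)\mapsto x^+/\sigma$, which is affine to leading order. It is also preserved by multiplication with $e^{-\phi_k/\varepsilon}$ followed by normalization, because this factor is the exponential of a concave quadratic times a series with polynomial coefficients. Fubini's theorem and the substitution rule hold term by term.

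Let $\Psi_k(\kappa,u,y)$ be the normalized cumulants of the resulting posterior. Fubini's theorem gives the tower property

$$\mathbb E_\kappa\, g(x^+,y)=\mathbb E_\kappa\big\{\mathbb E_{\Psi_k(\kappa,u,y)}\,g(\cdot,y)\big\}. \tag{8}$$

Let $G_k(P)$ and $\operatorname{Ric}_k(P)$ be the values of $G$ and $P^+$ in (3) at $(m,u)=0$, and put $\tilde A_k=(I-G_kC_k)A_k$.

**Lemma 1.** *The series $\Psi_{k,i}$ has no negative weights. Its part of weight $q$ is a polynomial in $m,u,y,\varepsilon,\kappa_3,\dots,\kappa_{i+q}$. The coefficients are smooth in $P$, with bounds uniform in $k$ for bounded $P$. Moreover $\Psi^{[0]}_{k,1}=0$ and*

$$\begin{aligned}\Psi_{k,1}^{[1]}&=A_km+B_ku+G_k\big(y-C_k(A_km+B_ku)\big),\qquad \Psi_{k,2}^{[0]}=\operatorname{Ric}_k(P),\\ \Psi_{k,i}^{[0]}&=\tilde A_k^{\otimes i}\kappa_i+(\text{a function of }\kappa_2,\dots,\kappa_{i-1}),\qquad i\ge3.\end{aligned}\tag{9}$$

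*Proof.* Drop $k$, and evaluate the matrices in (3) at $(m,u)=0$. Let $\kappa(t)$ describe the law of $x^+$ after weighting by $e^{-t\phi/\varepsilon}$, so that $\kappa(1)=\Psi$.

The cumulant $\sigma^{i-2}\kappa_i(t)$ of $x^+/\sigma$ is a power series in $\sigma$, computed from Gaussian moments. Hence the coefficient of $\sigma^q$ in $\kappa_i(t)$ is a polynomial in $(m,u,y)/\sigma$ and $\kappa_3,\dots,\kappa_{i+q}$. Its own coefficients are polynomials in $t$, $P$, the Taylor coefficients of $f$ and $\phi$, and the entries of $(R+tCP^-C^\top)^{-1}$. They are therefore analytic in $t\in[0,1]$ and have the stated regularity in $P$.

The $n$-th derivative of $\kappa_i(t)$ at zero is $(-1)^n[x^+,\dots,x^+,\phi,\dots,\phi]_\kappa$. Here there are $i$ copies of $x^+$ and $n$ copies of $\phi(x^+,y)$, with $y$ held fixed. By (7), its coefficient of $\sigma^q$ contains only the degrees $q,q-2,\dots$ in $(m,u,y)/\sigma$, and it vanishes for $q<0$. By analyticity the same holds for $\kappa_i(t)$ at every $t$. This proves the general claims.

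At weight zero, only minimal partitions without singletons contribute to (7). In $\kappa_i(0)=[x^+,\dots,x^+]_\kappa$, such a partition has blocks of size at most $i$, with equality only if there is a single block. Thus $\kappa_2(0)^{[0]}=P^-$, and for $i\ge3$ the part $\kappa_i(0)^{[0]}$ equals $A^{\otimes i}\kappa_i$ plus a function of lower cumulants. Also $\kappa_1(0)$ starts with $Am+Bu$.

Next use $\dot\kappa_i=-[x,\dots,x,\phi]_{\kappa(t)}$. At weight zero, only monomials of $\phi$ in $x$ alone matter, and these have degree $d\ge2$. A minimal partition without singletons has $d$ blocks. Each contains one factor of the monomial and at least one of the $i$ copies of $x$, so its size is at most $i-d+2$.

At weight zero we therefore obtain $\dot\kappa_2=-\kappa_2C^\top R^{-1}C\kappa_2$. For $i\ge3$, the derivative $\dot\kappa_i$ is the sum of $-\kappa_2C^\top R^{-1}C$ acting on each index of $\kappa_i$, plus a function of lower cumulants. At weight one, the same count gives $\dot\kappa_1=-\kappa_2C^\top R^{-1}(C\kappa_1-y)$. These equations are solved with the transition matrix $(I+tP^-C^\top R^{-1}C)^{-1}$, which equals $I-GC$ at $t=1$. This gives (9). ∎

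We now define the *cumulant filter*. Start at time $s$ from the point mass $T_s=(x_s,0,0,\dots)$ and iterate

$$T_{k+1}=\Psi_k(T_k,u_k,y_{k+1}),$$

sorting terms by weight at every step. Unless stated otherwise, $s=0$. Each part $T_{k,i}^{[q]}$ is a polynomial in the data and $\varepsilon$.

The parts with $i+q\le r$ describe the law of $x/\sigma$ modulo $\sigma^{r-1}$, so they satisfy a closed, finite-dimensional recursion. By (9), $T^{[0]}_{k,2}$ follows the Riccati recursion. Every other part satisfies

$$T_{k+1,i}^{[q]}=\tilde A_k^{\otimes i}T_{k,i}^{[q]}+(\text{a polynomial in }u_k,y_{k+1},\varepsilon\text{ and earlier parts}). \tag{10}$$

Here "earlier" refers to the lexicographic order of $(q,i)$, and all coefficients are smooth in $T^{[0]}_{k,2}$.

**Lemma 2.** *Along the filter, $\tilde A_k$ is UES. If the initial state, the data and $\sigma$ are bounded by $\varrho$, then $T^{[q]}_{k,i}=\mathcal O(\varrho^q)$. If two such filters, possibly started at different times, receive the same data from time $s$ on, their parts differ by $\mathcal O(\varrho^qe^{-c(k-s)})$.*

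*Proof.* The first claim is classical [20], and we recall the argument. The matrix $P_k=T_{k,2}^{[0]}$ is bounded by the error covariance of the observer with gain $F_k^y$. Hence $P_k$ and $G_k$ are bounded.

Put $\tilde\Gamma_l=(I-G_lC_l)\Gamma_l$, fix $z_k$, and define $z_l=\tilde A_l^\top z_{l+1}$ for $l<k$. The identity $P_{l+1}=\tilde A_lP_l\tilde A_l^\top+\tilde\Gamma_l\tilde\Gamma_l^\top+G_lR_lG_l^\top$ yields

$$\sum_{l<k}\big(|\tilde\Gamma_l^\top z_{l+1}|^2+|G_l^\top z_{l+1}|^2\big)=\mathcal O(|z_k|^2).$$

With the UES sequence $\bar A_l=A_l+\Gamma_lF^w_l$, we have $\tilde A_l=\bar A_l-G_lC_l\bar A_l-\tilde\Gamma_lF_l^w$. Therefore $\sum_{l\le k}|z_l|^2=\mathcal O(|z_k|^2)$. Since this holds for every terminal time, the partial sums decay geometrically, which proves UES.

The identity $\operatorname{Ric}_k(P)-\operatorname{Ric}_k(P')=\tilde A_k(P)(P-P')\tilde A_k(P')^\top$ now gives exponential forgetting for $P_k$. For the other parts we may take $\varrho=1$ by homogeneity. Induct on $(q,i)$ in (10). Each part solves a UES linear recursion with bounded input, and each difference solves one with exponentially decaying input. ∎

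### B. Dynamic programming in terms of cumulants

Define the rotated cost

$$\hat L_k(x,u)=L_k(x,u)+\mathbb E_w\lambda_{k+1}(f_k(x,u,\sigma w))-\lambda_k(x).$$

Replacing $L_k$ by $\hat L_k$ leaves every $V_\sigma^\mu$ unchanged, and $\hat L_k=\tilde L_k+\mathcal O(\varepsilon)$ globally.

At time $k$ we expand in $\delta=\kappa-T_k^{[0]}$, and we give weight one to all entries of $\delta$. The formal DP recursion is $V_N=0$ and

$$\begin{gathered}Q_k(\kappa,u)=\mathbb E_\kappa\{\hat L_k(x,u)+V_{k+1}(\Psi_k(\kappa,u,y))\},\\ \nabla_uQ_k(\kappa,\pi_k(\kappa))=0,\qquad V_k(\kappa)=Q_k(\kappa,\pi_k(\kappa)).\end{gathered}\tag{11}$$

We separate the terms that depend only on $\varepsilon$ by putting

$$W_k=V_k-V_k|_{\delta=0},\qquad \gamma_k=V_k|_{\delta=0}-V_{k+1}|_{\delta=0}.$$

**Lemma 3.** *The recursion (11) has a unique solution with $\pi_k^{[0]}=0$. The series $W_k$ starts with $\frac12|m|^2_{S_k}$, where $S_k\succeq0$, and $\gamma_k$ is divisible by $\varepsilon$. The series $\pi_k$ starts with $K_km$, where $A_k+B_kK_k$ is UES. Furthermore,*

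$$\mathbb E_\kappa\{\hat L_k+W_{k+1}(\Psi_k)\}-W_k-\gamma_k=\tfrac12(u-\pi_k)^\top\mathcal H_k\,(u-\pi_k) \tag{12}$$

*for a series $\mathcal H_k$ with $H_k:=\mathcal H_k^{[0]}\succeq2c_0I$. At each weight, $W_k,\gamma_k,\pi_k,\mathcal H_k$ involve $\mathcal O(1)$ variables and have coefficients of size $\mathcal O(1)$.*

*Proof.* By Assumption 3, $\nabla\tilde L_k(0)=0$ and $\nabla^2\tilde L_k(0)\succeq2c_0I$. By (9) and backward induction, $Q_k$ starts with

$$\tfrac12|(m,u)|^2_{\nabla^2\tilde L_k(0)}+\tfrac12|A_km+B_ku|^2_{S_{k+1}}+\text{const}\cdot\varepsilon.$$

The Hessian $H_k$ of this expression in $u$ is at least $2c_0I$. The formal implicit function theorem gives $\pi_k$, and Taylor expansion at $\pi_k$ gives (12).

The matrices $S_k,K_k$ solve a linear quadratic problem. Using the gain $F_k^u$ shows that $S_k$ is bounded. The inequality $S_k\succeq2c_0I+(A_k+B_kK_k)^\top S_{k+1}(A_k+B_kK_k)$ then gives UES.

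For the uniform bounds, induct on the weight $q\ge3$. By stationarity, $V_k^{[q]}$ equals $Q_k^{[q]}$ at $u=K_km$, plus terms determined by lower weights. The series $V_{k+1}^{[q]}$ contributes to $Q_k^{[q]}$ only through the linear parts of (1) and $\Psi_k$ and the Gaussian part of (6). Hence

$$V_k^{[q]}(\delta,\varepsilon)=\mathbb E\,V_{k+1}^{[q]}(\Lambda_k\delta+\sigma\zeta_k,\varepsilon)+g_k(\delta,\varepsilon).$$

Here $\zeta_k$ is centered Gaussian, and each of its components has uniformly bounded variance. The polynomial $g_k$ is determined by the problem data and the lower weights of $W_{k+1}$, so it obeys the claimed bounds.

By (9), $\Lambda_k$ is block lower triangular with diagonal blocks $A_k+B_kK_k,\tilde A_k^{\otimes2},\tilde A_k^{\otimes3},\dots$. Composition with $\Lambda_k$ therefore introduces no higher cumulants, and its restriction to the finitely many cumulants involved is UES.

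Treat the terms of $V_k^{[q]}$ in order of decreasing degree in $\delta$. For each positive degree, the coefficients solve a UES backward recursion with bounded input, so they are bounded. For degree zero the increments, which form $\gamma_k^{[q]}$, are bounded. The bounds on $\pi_k$ and $\mathcal H_k$ follow from those on $W_{k+1}$. ∎

Write $\pi_k=\sum_{n\ge0}\varepsilon^n\pi_{k,n}(\kappa)$. The next lemma shows that each power of $\varepsilon$ brings in at most one further cumulant.

**Lemma 4.** *The series $\pi_{k,n}$ depends only on $\kappa_1,\dots,\kappa_{n+1}$.*

*Proof.* Let $\kappa'$ be a second copy of the variables. Write $\equiv$ for equality up to terms at least quadratic in $\kappa'-\kappa$. We claim that there are series $\alpha_k(x,\kappa)$ with

$$V_k(\kappa')\equiv\mathbb E_{\kappa'}\alpha_k(\cdot,\kappa).$$

This holds with $\alpha_N=0$. Apply the claim at time $k+1$ to the pair $\Psi_k(\kappa',u,y)$ and $\Psi_k(\kappa,u,y)$. By (8),

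$$Q_k(\kappa',u)\equiv\mathbb E_{\kappa'}\beta_k(\cdot,u,\kappa),\qquad \beta_k=\hat L_k(x,u)+\mathbb E_{w,v}\,\alpha_{k+1}(x^+,\Psi_k(\kappa,u,y)).$$

Stationarity gives $V_k(\kappa')\equiv Q_k(\kappa',\pi_k(\kappa))$. So the claim holds at time $k$ with $\alpha_k=\beta_k(x,\pi_k(\kappa),\kappa)$.

Differentiating at $\kappa'=\kappa$ and using (6), we find

$$\partial Q_k/\partial\kappa_i=\varepsilon^{i-1}\,\mathbb E_\kappa\{\partial_x^i\beta_k\}/i!.$$

Thus $Q_k$ modulo $\varepsilon^{n+1}$ does not depend on $\kappa_i$ for $i>n+1$. Neither does its unique stationary point modulo $\varepsilon^{n+1}$. ∎

**Lemma 5.** *The law $\pi_k^{\rm cec}$ and the coefficient of $\sigma^2$ in (5) are smooth, with uniformly bounded derivatives, on a neighborhood of $(m,P)=(0,T_{k,2}^{[0]})$ of uniform size. Their Taylor series are $\pi_{k,0}$ and $\pi_{k,1}$. In particular, $K_k=\partial_x\pi^{\rm cec}_k(0)$ and $H_k=\nabla_u^2Q_k^0(0)$.*

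*Proof.* The nominal problem from $(k,x)$ amounts to minimizing $\sum_{l\ge k}\tilde L_l$. Substitute $u_l=F^u_lx_l+a_l$, and equip sequences with the $\ell^2$ norm. By UES, the trajectory is a smooth function of $(x,a)$ on a ball of uniform radius, with uniformly bounded derivatives. The same holds for the objective, because $\nabla\tilde L_l(0)=0$. Its Hessian in $a$ at the origin is at least $cI$.

The choice $a=0$ costs $\mathcal O(|x|^2)$. By Assumption 3, any choice that is at least as good has $\|a\|=\mathcal O(|x|)$. For small $x$, the implicit function theorem therefore describes the global minimizer. So $\pi^{\rm cec}_k$ and $V_k^0$ are uniformly smooth.

By (8), adding $\mathbb E_\kappa\lambda_k$ to $V_k$ and $Q_k$ turns (11) into the recursion with $L_k$ in place of $\hat L_k$, without changing $\pi_k$. We use that form for the rest of this proof.

At $\varepsilon=0$, the operator $\mathbb E_\kappa$ evaluates at $x=m$ with zero noise, so $y=h_k(m^+)$. The prediction is $(\kappa_1(0),\kappa_2(0))=(m^+,P^-)$, and the differential equations in the proof of Lemma 1 become

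$$\dot\kappa_1=-\kappa_2\nabla_x\phi_k,\qquad\dot\kappa_2=-\kappa_2(\nabla_x^2\phi_k)\kappa_2-\kappa_3\bullet\nabla_x\phi_k,$$

evaluated at $x=\kappa_1$. The gradient vanishes at $m^+$, where the Hessian is $C^\top R^{-1}C$. Hence $(\Psi_{k,1},\Psi_{k,2})=(m^+,P^+)$.

Suppose $V_{k+1}=\mathbb E_\kappa V^0_{k+1}+\varepsilon U_{k+1}$ modulo $\varepsilon^2$, as holds at time $N$. Then (8) and (6) give

$$Q_k=\mathbb E_\kappa Q^0_k(x,u,\sigma w)+\varepsilon U_{k+1}(m^+,P^+)=Q_k^0(m,u,0)+\varepsilon\Theta_k\pmod{\varepsilon^2}.$$

Modulo $\varepsilon^2$, the stationary point is (5) and the stationary value is $\mathbb E_\kappa V_k^0+\varepsilon U_k$. Induction identifies both Taylor series.

Finally, $U_k$ is a sum of uniformly smooth terms along the iteration $(m,P)\mapsto(m^+,P^+)$ under $\pi^{\rm cec}$. The linearization of this iteration is triangular, with UES diagonal blocks $A_k+B_kK_k$ and $\tilde A_k^{\otimes2}$. On a small uniform neighborhood, all derivatives of the iterates thus decay exponentially. So the derivatives of $U_k$ of each positive order are bounded. ∎

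### C. Comparison with all policies

An arbitrary policy may leave the region where the expansions are valid. We will show that such excursions cost more than the errors they cause in the analysis. Fix an integer $r\ge2$.

For the analysis only, *clip* the data by replacing each $u_k$ or $y_k$ of norm above $\sigma\tau^5$ with zero. Write $\bar u_k$ for the clipped control. For a series $g(\kappa,u)$ at time $k$, define $\lfloor g\rfloor$ by substituting $\kappa=T_k$, discarding all weights above $r$, and evaluating on the clipped data.

By Lemma 2, a term of weight $q$ with bounded coefficient evaluates to $\tilde{\mathcal O}(\sigma^q)$. Hence $\lfloor\cdot\rfloor$ respects products up to $\tilde{\mathcal O}(\sigma^{r+1})$. Let $\bar m_k$ be $T^{[1]}_{k,1}$ evaluated on the clipped data, which is a linear Kalman estimate. Finally, put

$$p_k=\mathbb P(|x_k|+|u_k|>\sigma\tau^4).$$

**Lemma 6.** *Let $\mu$ be any policy, $k<N$ and $s=\max(0,k-\lceil\tau^2\rceil)$. There is an event $\mathcal G_k$, determined by the noise before time $k$, with*

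$$\mathbb P(\mathcal G_k^c)\le\sum_{l=s}^kp_l+\mathcal O(\sigma^\infty).$$

*On this event $x_k=\tilde{\mathcal O}(\sigma)$. Conditionally on $Y_k$ and $\mathcal G_k$, we have $|x_k-\bar m_k|\le\sigma\tau$ w.o.p., and*

$$\mathbb E\{g(x_k)\mid Y_k,\mathcal G_k\}=\lfloor\mathbb E_\kappa g\rfloor+\tilde{\mathcal O}(\sigma^{r+1}) \tag{13}$$

*for every monomial $g$ of degree at most $r$. The bounds are uniform in $\mu$ and $Y_k$.*

*Proof.* Put $z_l=w_l-F_l^wx_l/\sigma$ and $z=(z_s,\dots,z_{k-1})$. Let $\mathcal G_k$ be the event that $|z|\le\tau^7$ and that $x_s$ and all $u_l,y_{l+1}$ with $s\le l<k$ have norm at most $\sigma\tau^5$. It occurs whenever $|x_l|+|u_l|\le\sigma\tau^4$ for $s\le l\le k$ and all noise vectors in the window have norm at most $\tau$. This gives the probability bound.

Condition on $x_s$ and $Y_k$. The controls are then fixed numbers, whatever the policy. The map from $(w_s,\dots,w_{k-1})$ to $z$ is a triangular bijection with unit Jacobian. By Bayes' rule, the density of $z$ on $\mathcal G_k$ is proportional to $e^{-\Phi(z)}1_{\{|z|\le\tau^7\}}$, where

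$$\begin{gathered}\Phi=\sum_{l=s}^{k-1}\Big(\tfrac12|z_l+F_l^wx_l/\sigma|^2+\phi_l(x_{l+1},y_{l+1})/\varepsilon\Big),\\ x_{l+1}=f_l(x_l,u_l,F^w_lx_l+\sigma z_l).\end{gathered}$$

The linear part of this recursion is UES. So each $x_l$ is a function of $(x_s,u,\sigma z)$ with bounded derivatives on a fixed ball in the maximum norm. In particular $x_l=\tilde{\mathcal O}(\sigma)$.

The window has $\mathcal O(\tau^2)$ steps. Taylor expansion with $(x_s,u,y)/\sigma$ held fixed therefore gives

$$\Phi=\Phi_0+\sigma\Phi_1+\dots+\sigma^r\Phi_r+\tilde{\mathcal O}(\sigma^{r+1})\qquad\text{for }|z|\le\tau^7.$$

Here $\Phi_q$ is a polynomial with $|\Phi_q(z)|\le\tilde{\mathcal O}(1)(1+|z|)^{q+2}$ for all $z$. The term $\Phi_0\ge0$ is the quadratic that belongs to the linearized system.

The Hessian of $\Phi_0$ is at least $cI$. To see this, consider the homogeneous system $\xi_s=0$, $\xi_{l+1}=A_l\xi_l+\Gamma_lw_l$, with $w_l=z_l+F_l^w\xi_l$. It satisfies

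$$\xi_{l+1}=(I-F_l^yC_l)(A_l\xi_l+\Gamma_lw_l)+F_l^yC_l\xi_{l+1}.$$

By Assumption 4, $\sum|\xi_l|^2$ is bounded by a constant times $\sum(|w_l|^2+|C_l\xi_{l+1}|^2)$. Hence so is $|z|^2$, as claimed.

Since $\Phi_0(0)=\mathcal O(\tau^{12})$, the Gaussian law proportional to $e^{-\Phi_0}$ has mean $\mathcal O(\tau^6)$ and bounded covariance. It therefore gives mass $\mathcal O(\sigma^\infty)$ to $\{|z|>\tau^7\}$, also after weighting by polynomials.

In the conditional mean of $g(x_k)$, expand both $g(x_k)$ and $e^{\Phi_0-\Phi}=1+\tilde{\mathcal O}(\sigma)$. Extend the integrals to all $z$, and expand their ratio. The total error is $\tilde{\mathcal O}(\sigma^{r+1})$. The resulting series is the formal Bayes rule on the window. By substitution and Fubini's theorem, it equals $\mathbb E_\kappa g$ for the cumulant filter started at $(s,x_s)$.

If $s=0$, this is the filter used in (13). Otherwise Lemma 2 shows that the two filters differ by $\mathcal O(e^{-c\tau^2})=\mathcal O(\sigma^\infty)$. Averaging over $x_s$ proves (13).

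Under the Gaussian law, the linear part of $x_k/\sigma$ is normal with bounded covariance and mean $\bar m_k/\sigma+\mathcal O(\sigma^\infty)$, again by Lemma 2. On $\mathcal G_k$, the nonlinear part is $\tilde{\mathcal O}(\sigma)$ and the true density is at most twice the Gaussian one. This proves the concentration claim. ∎

Call a family of policies *confined* if $|x_k|+|u_k|\le\sigma\tau$ w.o.p., uniformly in $k<N$. Put $J_r=\sum_k\lfloor\gamma_k\rfloor$.

**Lemma 7.** *For small $\sigma$, every $N$ and every policy,*

$$V^\mu_\sigma\ge J_r-N\tilde{\mathcal O}(\sigma^{r+1}). \tag{14}$$

*For confined policies,*

$$V^\mu_\sigma=J_r+\frac{1+\tilde{\mathcal O}(\sigma)}2\sum_k\mathbb E\big|\bar u_k-\lfloor\pi_k\rfloor\big|^2_{H_k}+N\tilde{\mathcal O}(\sigma^{r+1}). \tag{15}$$

*Proof.* Put $M=\sigma^2\tau^4$ and $\omega_k=\lfloor W_k\rfloor$. Then $\omega_0=\omega_N=0$ and $\omega_k=\frac12|\bar m_k|_{S_k}^2+\tilde{\mathcal O}(\sigma^3)$. Define the capped Bellman residual

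$$Z_k=\min(\hat L_k(x_k,u_k),\tau M)+\min(\omega_{k+1},M)-\min(\omega_k,M)-\lfloor\gamma_k\rfloor.$$

It satisfies $|Z_k|\le2\tau M$. We claim that

$$\mathbb E\{Z_k\mid Y_k,\mathcal G_k\}\ge-\tilde{\mathcal O}(\sigma^{r+1}). \tag{16}$$

Under this conditioning, $w_k$ and $v_k$ remain independent and standard normal. We work on the event that $|x_k-\bar m_k|\le\sigma\tau$ and $|w_k|,|v_k|\le\tau$, which holds w.o.p.

Put $\rho=|\bar m_k|+|u_k|$ and $\omega^+=\frac12|A_k\bar m_k+B_ku_k|^2_{S_{k+1}}$. Both are determined by $Y_k$. Since $\sigma\tau=o(\sqrt M)$, Assumption 3 gives

$$\hat L_k\ge c_1\min(1,\rho^2)-o(M),\qquad c_1=c_0/4.$$

Choose a constant $\eta\in(0,1]$ such that $c_1\rho^2\ge\eta\omega^+$ always holds.

*Case 1: $c_1\rho^2\ge2M$.* Then $Z_k\ge2M-M-o(M)>0$.

In the remaining cases $\rho=\mathcal O(\sqrt M)$. So neither $u_k$ nor $y_{k+1}$ is clipped, and $\hat L_k<\tau M$. By (9), $\omega_{k+1}=\omega^++o(M)$.

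*Case 2: $c_1\rho^2<2M$ and $\omega^+\ge(1-\eta/4)M$.* Then $Z_k\ge\frac34\eta M-\frac14\eta M-o(M)>0$.

*Case 3: $c_1\rho^2<2M$ and $\omega^+<(1-\eta/4)M$.* Now $\omega_{k+1}<M$, and therefore

$$Z_k\ge\hat L_k+\omega_{k+1}-\omega_k-\lfloor\gamma_k\rfloor,$$

with equality if $\omega_k\le M$. Up to $\tilde{\mathcal O}(\sigma^{r+1})$, the right-hand side is the truncation at weight $r$ of $\hat L_k+W_{k+1}(\Psi_k)-W_k-\gamma_k$. This is a polynomial in $(x_k,\sigma w_k,\sigma v_k)$ with coefficients determined by $Y_k$. By (13) and (12), its conditional mean is

$$\tfrac12(u_k-\lfloor\pi_k\rfloor)^\top\big(H_k+\tilde{\mathcal O}(\sigma)\big)(u_k-\lfloor\pi_k\rfloor)+\tilde{\mathcal O}(\sigma^{r+1}). \tag{17}$$

The quadratic form is nonnegative. In each case the exceptional event contributes $\mathcal O(\sigma^\infty)$ by the Cauchy–Schwarz inequality. This proves (16).

Each $p_l$ occurs in $\mathcal O(\tau^2)$ windows, and $\tau M=\sigma^2\tau^5$. Hence (16) and Lemma 6 give

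$$\sum_k\mathbb EZ_k\ge-N\tilde{\mathcal O}(\sigma^{r+1})-\mathcal O(\sigma^2\tau^7)\sum_kp_k.$$

On the other hand, telescoping and Assumption 3 give

$$V_\sigma^\mu-J_r-\sum_k\mathbb EZ_k=\sum_k\mathbb E\max(\hat L_k-\tau M,0)\ge c\sigma^2\tau^8\sum_kp_k.$$

Adding the two inequalities proves (14), since $\tau^8$ dominates $\tau^7$.

For a confined policy, $\mathcal G_k$ and $\rho\le2\sigma\tau$ hold w.o.p. So w.o.p. we are in Case 3 with $\omega_k<M$. As $\hat L_k$ is bounded, $\mathbb E\max(\hat L_k-\tau M,0)=\mathcal O(\sigma^\infty)$. Summing (17) gives (15). ∎

### D. Main results

For $j\ge1$, let $\hat\pi_{k,n}$ be the truncation of $\pi_{k,n}$ at degree $2j$ in $\delta$. The policy $\mu^j$ runs the cumulant filter on the unclipped data and applies

$$u_k=\sum_{n=0}^{j-1}\sigma^{2n}\hat\pi_{k,n}(\hat T_{k,1},\dots,\hat T_{k,n+1}),\qquad\hat T_{k,i}=\sum_{q=0}^{2j+1-i}T_{k,i}^{[q]}. \tag{18}$$

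This is well defined by Lemma 4. The feedback uses $j$ cumulants, and the filter carries the parts with $i+q\le2j+1$.

**Lemma 8.** *Fix $r\ge2$. Let $\mu$ be one of the policies (18), or $\pi^{\rm cec}$ or $\pi^{\rm dual}$ evaluated on $\hat T_k$ or on the EKF. For small $\sigma$ and $N\le e^{c/\sigma^2}$, the filter parts at time $k$ on clipped and unclipped data agree up to $\mathcal O(\sigma^\infty)$ w.o.p. Moreover,*

$$\Delta V^\mu_\sigma=\frac{1+\tilde{\mathcal O}(\sigma)}2\sum_k\mathbb E\big|\bar u_k-\lfloor\pi_k\rfloor\big|^2_{H_k}+N\tilde{\mathcal O}(\sigma^{r+1}). \tag{19}$$

*Proof.* We also consider the reference policy that applies the truncation of $\pi_k(T_k)$ at weight $r$, evaluated on unclipped data.

Collect in $X_k$ the state $x_k$, the EKF variables $\hat x_k$ and $\hat P_k-T^{[0]}_{k,2}$, and the positive-weight parts of a cumulant filter of sufficiently high fixed order. For each policy under consideration, $X_{k+1}$ is a function of $(X_k,\sigma w_k,\sigma v_k,\varepsilon)$ that vanishes at zero. By Lemmas 1 to 5, it is uniformly smooth near zero.

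In the linearization with respect to $X_k$, the control is $K_k\hat x_k$ or $K_k$ times a partial sum of the $T_{k,1}^{[q]}$. This linearization is block triangular in the following order:

1. The parts of weight $q\ge2$, with diagonal blocks $\tilde A_k^{\otimes i}$. By homogeneity they depend linearly only on parts of the same weight.
2. The errors $x_k-T^{[1]}_{k,1}$ and $x_k-\hat x_k$, with blocks $\tilde A_k$.
3. The state $x_k$, with block $A_k+B_kK_k$.
4. The remaining parts of weight one and the EKF covariance, with tensor powers of $\tilde A_k$ as blocks.

It is therefore UES. Let $\Omega$ be the event that all $\sigma|w_k|$ and $\sigma|v_k|$ stay below a sufficiently small constant. For $N\le e^{c/\sigma^2}$ with $c$ small enough, $\Omega$ holds w.o.p. On $\Omega$, variation of constants and induction give

$$|X_k|=\mathcal O(\sigma)\Big(1+\sum_{l<k}e^{-c(k-l)}(|w_l|+|v_l|)\Big). \tag{20}$$

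The bracket has uniformly sub-Gaussian tails, so the policy is confined.

On $\Omega$ all data are bounded by a constant, and w.o.p. none of the last $\lceil\tau^2\rceil$ are clipped. Lemma 2 gives the agreement of the two filters.

For the reference policy, the sum in (15) is consequently $N\mathcal O(\sigma^\infty)$. Together with (14), this shows $V^\star_\sigma=J_r+N\tilde{\mathcal O}(\sigma^{r+1})$. Subtracting this from (15) gives (19). ∎

Let $d_{k,j}=\pi_{k,j}|_{\delta=0}$. For each $j$ these vectors are uniformly bounded, by Lemma 3. By Lemma 5,

$$d_{k,1}=-H_k^{-1}\nabla_u\Theta_k(0,T_{k,2}^{[0]},0).$$

**Theorem 1.** *Let Assumptions 1 to 4 hold, and let $j\ge1$. There are $c,\bar\sigma>0$ such that, for $0<\sigma\le\bar\sigma$ and $N\le e^{c/\sigma^2}$, the policy (18) satisfies*

$$\Delta V_\sigma^{\mu^j}=\frac{\sigma^{4j}}2\sum_{k=0}^{N-1}|d_{k,j}|^2_{H_k}+N\tilde{\mathcal O}(\sigma^{4j+1})=\mathcal O(N\sigma^{4j}).$$

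*For $j=1$ the same formula holds for nominal MPC, $u_k=\pi_k^{\rm cec}(\hat T_{k,1})$. For $j=2$ it holds for dual MPC, $u_k=\pi_k^{\rm dual}(\hat T_{k,1},\hat T_{k,2})$.*

*Proof.* Take $r=4j$. The arguments of the $n$-th term in (18) agree with $T_k$ through weight $2j-n$. That term therefore agrees with $\varepsilon^n\pi_{k,n}(T_k)$ through weight $2j$. By Lemma 5, this also holds for the two MPC laws.

Through weight $2j$, the only term of $\pi_k(T_k)$ that is omitted is $\varepsilon^jd_{k,j}$. By Lemmas 2 and 8,

$$\bar u_k-\lfloor\pi_k\rfloor=-\sigma^{2j}d_{k,j}+\tilde{\mathcal O}(\sigma^{2j+1})\qquad\text{w.o.p.}$$

The left-hand side is always bounded, so (19) gives the result. ∎

The EKF introduces one further error. As series in the data, $\hat x_k$ and $T_{k,1}$ have the same part of weight one, namely the linear Kalman estimate. Let $e_k$ be $(T_{k,1}-\hat x_k)^{[2]}$, evaluated at $\varepsilon=1$ on the data of the linearized system with unit noise under LQG control with gains $K_k,G_k$. It is a polynomial of degree at most two in the noise.

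**Theorem 2.** *Let Assumptions 1 to 4 hold. There are $c,\bar\sigma>0$ such that, for $0<\sigma\le\bar\sigma$ and $N\le e^{c/\sigma^2}$, nominal MPC with the EKF, $u_k=\pi^{\rm cec}_k(\hat x_k)$, satisfies*

$$\Delta V_\sigma=\frac{\sigma^4}2\sum_{k=0}^{N-1}\mathbb E|d_{k,1}+K_ke_k|^2_{H_k}+N\tilde{\mathcal O}(\sigma^5)=\mathcal O(N\sigma^4).$$

*For dual MPC with the EKF, $u_k=\pi_k^{\rm dual}(\hat x_k,\hat P_k)$, the same formula holds with $d_{k,1}$ omitted.*

*Proof.* For fixed noise, expand the closed-loop state of Lemma 8 as $X_k=\sigma X_k^{(1)}+\sigma^2X_k^{(2)}+X_k^{\rm rem}$. The coefficients solve the UES linearized recursion. The first is driven by the noise, and the second by a quadratic polynomial in the noise and $X^{(1)}$. Both therefore have uniformly bounded moments.

On $\Omega$, apply variation of constants first to $X_k-\sigma X_k^{(1)}$ and then to $X_k^{\rm rem}$. With (20), this bounds $|X_k^{\rm rem}|$ by $\sigma^3$ times exponentially weighted sums of products of at most three sub-Gaussian variables. Hence $X_k^{\rm rem}=\tilde{\mathcal O}(\sigma^3)$ w.o.p.

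The difference $T^{[1]}_{k,1}+T^{[2]}_{k,1}-\hat x_k$ is linear in $X_k$, and its first-order coefficient vanishes. Under either policy the first-order data are those of the LQG loop, so its second-order coefficient is $e_k$. In particular, $e_k$ has uniformly bounded moments. By Lemma 5, nominal MPC satisfies

$$\bar u_k-\lfloor\pi_k\rfloor=-\sigma^2(d_{k,1}+K_ke_k)+\tilde{\mathcal O}(\sigma^3)\qquad\text{w.o.p.}$$

Dual MPC adds $\sigma^2d_{k,1}+\tilde{\mathcal O}(\sigma^3)$ to this difference. Now apply (19) with $r=4$. ∎

**Remark 3 (Unbounded costs).** Suppose a policy from Theorem 1 or 2 is evaluated with costs $L'_k\ge L_k$ that agree with $L_k$ on a fixed neighborhood of the origin, for example unsaturated quadratic costs. The upper bound on its suboptimality persists if its closed-loop stage costs have uniformly bounded second moments. Indeed, the optimal value cannot decrease. By confinement and the Cauchy–Schwarz inequality, the cost of the policy increases by only $N\mathcal O(\sigma^\infty)$.

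## IV. Illustration

The following examples can be solved by hand. Let $\chi$ be a smooth function that equals $t^2/2$ near zero, is positive for $t\ne0$, and is constant for large $|t|$. The other nonlinear functions are specified near zero and extended so that Assumption 1 holds. Assumptions 3 and 4 follow from Remark 2.

**Every order is attained through probing alone.** Let $N=3$ and $x=(a,b)$, with $x_1=(0,\sigma w_0)$ and $x_2=(u_1,b_1)$. The only informative measurement is

$$y_2=b_2+\sigma(2e^{a_2}-1)^{-1/2}v_1,$$

and the cost is $\chi(u_0)+\chi(u_1)+\chi(u_2-b_2)$. With state feedback, nominal MPC would be exactly optimal.

With output feedback, the conditional variance of $b_2$ is $\varepsilon e^{-u_1}/2$. So at $\delta=0$, and up to terms independent of $u$, we have $Q_1=u^2/2+\varepsilon e^{-u}/4$. The stationary point solves $ue^u=\varepsilon/4$, and Lagrange inversion gives

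$$d_{1,j}=\frac{(-j)^{j-1}}{j!\,4^j}\ne0.$$

Also $H_1=1$ and $d_{0,j}=d_{2,j}=0$. The order $4j$ in Theorem 1 is therefore attained for every $j$. The leading losses for $j=1,2,3$ are $\sigma^4/32$, $\sigma^8/512$ and $9\sigma^{12}/32768$.

**The noise assumption cannot simply be dropped.** In the same example, let $w_0$ and $v_1$ be independent and uniform on $\{-1,1\}$, the distribution used in the example of [1]. Nominal MPC chooses $u_1=0$ with any estimator. Then $y_2=0$ with probability $1/2$, and in that case both signs of $b_2$ are equally likely. For small $\sigma$ the cost is at least $\sigma^2/4$.

Any small $u_1\ne0$ makes the four possible values of $y_2$ distinct and thus reveals $b_2$. Hence $V^\star_\sigma=0$, and the suboptimality is at least $\sigma^2/4$.

**Dual MPC can lose to nominal MPC when both use the EKF.** Let $N=2$, $x_1=\sigma w_0$ and $y_1=x_1+x_1^2+\sigma v_0$, with Gaussian noise and cost $\chi(u_0)+\chi(u_1-x_1-x_1^2)$. Then $K_1=H_1=1$, $\hat x_1=y_1/2$ and $\hat P_1=d_{1,1}=1/2$.

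Given $\nu=y_1/\sigma$, the posterior of $\xi=x_1/\sigma$ is, to first order, $\mathcal N(\nu/2,1/2)$ weighted by $1+\sigma\xi^2(\nu-\xi)$. Hence

$$e_1=\operatorname{Cov}(\xi,\nu\xi^2-\xi^3)=\nu^2/8-3/4,$$

where the covariance is taken under $\mathcal N(\nu/2,1/2)$. In the LQG loop $\nu\sim\mathcal N(0,2)$, so $e_1$ has mean $-1/2$ and variance $1/8$.

By Theorem 2, the leading loss is $\sigma^4/16$ for nominal MPC and $3\sigma^4/16$ for dual MPC. In nominal MPC, the bias of the EKF happens to offset the missing correction. With the cumulant filter, dual MPC loses only $\mathcal O(\sigma^8)$.

## V. Conclusions

Under Assumptions 1 to 4, and for small noise and horizons up to $\exp(c/\sigma^2)$, nominal MPC with an EKF is within $\mathcal O(\sigma^4)$ per step of the optimal dual controller. Planning with the covariance improves this to $\mathcal O(\sigma^8)$, provided the filter is refined as well. Each further cumulant gains four more orders, so in this regime finite-dimensional controllers solve the dual control problem to any prescribed order. Active constraints, receding prediction horizons and longer operating times are not covered. It also remains open which non-Gaussian distributions preserve the fourth-order law.
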